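\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\AI}{\mathrm{AI}}
\newcommand{\HO}{\mathrm{HO}}

\title{\large\bfseries When Depreciation Replaces Contributor Exit:\\
A Simpler Proof of Multiple Steady States in Sun's Archive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A public archive of answers survives only if new solutions replace obsolete ones. Sun (2026) proves that such an archive has at least two positive steady states, and collapses from below the smallest, under four conditions: answering shuts down at an empty archive, outside options drive out every contributor at a large one, knowledge creation is continuous in the stock, and creation exceeds depreciation at some stock. We give a shorter proof that does not need the exit condition. Creation is bounded because only a unit mass of problems arrives each period, so depreciation alone limits the archive. Under the other three conditions, the positive stocks that can maintain themselves form a compact set whose endpoints are the required steady states. We recover all of the theorem, including local stability and instability under Sun's derivative conditions, without analyzing outside options or participation. The argument also gives an explicit upper bound on steady states and a geometric rate of collapse.
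\end{abstract}

\section{Introduction}
\label{sec:intro}

Generative AI changes where solutions are recorded. A programmer who takes a bug to a public forum leaves an answer that others can find. A programmer who takes it to a chatbot usually does not. Meanwhile the forum's old answers lose value as software changes. The fall in Stack Overflow activity documented by del Rio-Chanona, Laurentsyeva, and Wachs (2024) makes it natural to ask when such an archive can sustain itself.

Sun (2026) studies this question in a model of posting, matching, answering, and participation. The main dynamic theorem, Proposition~3 of that paper, gives conditions for a minimum viable archive and a second, larger steady state. Its proof has to show that a large archive shrinks. It does so by bounding the surplus from answering, showing that outside options eventually exceed the bound, and concluding from a participation-cutoff lemma that everyone leaves. That step rests on a model of off-platform work, a regularity assumption on answering costs, a single-crossing assumption, and a hypothesis about the limit of the outside option.

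We show that the whole step can be replaced by counting questions. Even if every novel problem were posted and answered, the archive would gain only a fixed amount per period, while its losses are proportional to its size. A large archive therefore shrinks whoever contributes.

The rest of the argument concerns the factor by which the archive grows in one period. Suppose that answering shuts down at the empty archive, creation is continuous, and the archive grows at some stock. Then the factor is at least one on a nonempty compact set that excludes zero. The two endpoints of this set are steady states, and below the left endpoint the archive decays geometrically. Under Sun's derivative conditions, the usual slope test settles local stability. The proof invokes none of Sun's lemmas.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:dynamics} states the result, compares the two proofs, and recovers Sun's crowd-out proposition by the same method. Section~\ref{sec:discussion} covers related work and scope. The appendix contains complete proofs.

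\section{Model}
\label{sec:model}

The model is that of Sun (2026, Section~2). The environment is either human-only ($\HO$) or AI-enabled ($\AI$). We fix one environment and add superscripts only when comparing the two. The state is the archive stock $K\ge0$.

\subsection{Posting and answering}

A unit mass of problems arrives each period. A share $\pi\in(0,1)$ is routine, and the rest are knowledge-enhancing. A public answer to a knowledge-enhancing problem adds $\Delta>0$ to the archive. Let $q_H\in[0,1]$ be the fraction of these problems that are posted, and let $\omega\in[0,1]$ be their share of all posts, with $\omega=0$ if nothing is posted.

A post meets a contributor with probability $\mu\in[0,1]$. For a contributor of ability $\alpha$, answering costs $C(K)+c$. The common component $C$ is continuous; Sun takes it to be differentiable and decreasing. The match-specific component $c$ has distribution function $F(\cdot\mid\alpha)$, with $F(0\mid\alpha)=0$. The benefit of answering is $\beta\Delta\omega+u$, where $\beta,u\ge0$. The answering cutoff and the probability that a post is resolved are therefore
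\begin{equation}
c^*=\max\{0,\ \beta\Delta\omega+u-C(K)\},
\qquad
\sigma=\mu\,\mathbb E\big[F(c^*\mid\alpha)\ \big|\ \alpha\text{ contributes}\big],
\label{eq:answer}
\end{equation}
with $\sigma=0$ if contributors have zero mass.

\subsection{Period equilibrium and accumulation}

In a period equilibrium, owners of privately unresolved problems post when the expected value of an answer covers their posting cost. Agents contribute when their expected surplus covers an outside option $w(\alpha,K)$, and the short side of the market determines the number of matches. These conditions determine the possible values of $q_H$, $\omega$, $\mu$, and the contributor pool at each stock. Sun selects an equilibrium with positive posting whenever there is one. We allow any selection, because we use only \eqref{eq:answer} and the fact that $q_H,\omega,\mu\in[0,1]$.

Given the selection, knowledge creation and the law of motion are
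\begin{equation}
h(K)=\Delta(1-\pi)\,q_H(K)\,\sigma(K),
\qquad
K_{t+1}=(1-\lambda)K_t+h(K_t),
\label{eq:motion}
\end{equation}
where $\lambda\in(0,1)$ is the depreciation rate. Define the \emph{archive ceiling}
\[
\bar K=\frac{\Delta(1-\pi)}{\lambda}.
\]
This is the stock that would just be maintained if every knowledge-enhancing problem were posted and answered.

A \emph{steady state} is a stock $z$ with $h(z)=\lambda z$. It is \emph{locally asymptotically stable} if it has arbitrarily small invariant neighborhoods in which every path converges to $z$. It is \emph{locally unstable} if it has a neighborhood that is eventually left by every path starting there at a point other than $z$.

\section{Archive Dynamics without an Exit Condition}
\label{sec:dynamics}

\subsection{Multiple steady states}

\begin{assumption}[Shutdown, continuity, and viability]
\label{ass:main}
\leavevmode
\begin{enumerate}[(i)]
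\item \textbf{Shutdown:} $C(0)>\beta\Delta+u$.
\item \textbf{Continuity:} $h$ is continuous on $[0,\bar K]$.
\item \textbf{Viability:} $h(K_v)>\lambda K_v$ for some $K_v>0$.
\end{enumerate}
\end{assumption}

Conditions (i) and (iii) are parts (a) and (d) of Sun's Assumption~3. Condition (ii) is part (c), required here only up to the ceiling. We omit part (b), the exit condition
\begin{equation}
\lim_{K\to\infty}w^{\AI}(\underline\alpha,K)>\max\{0,\ \beta\Delta+u-\underline C\},
\label{eq:exit}
\end{equation}
in which $\underline\alpha$ is the lowest ability and $\underline C$ is a lower bound on $C$.

\begin{proposition}[Multiple steady states]
\label{prop:main}
Suppose Assumption~\ref{ass:main} holds.
\begin{enumerate}[(a)]
\item There are a smallest positive steady state $K_U$ and a largest steady state $K_H$, and
\[
0<K_U<K_v<K_H\le\bar K.
\]
\item If $K_0=0$, then $K_t=0$ for all $t$. If $0<K_0<K_U$, the path is strictly decreasing, and there is $\theta\in(0,1)$, depending on $K_0$, such that
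\[
(1-\lambda)^tK_0\le K_t\le\theta^tK_0\qquad\text{for all }t\ge0.
\]
In particular, the path tends to zero without reaching it.
\item If $h$ is differentiable at $K_U$ with $h'(K_U)>\lambda$, then $K_U$ is locally unstable. If $h$ is differentiable at $K_H$ with $\lambda-2<h'(K_H)<\lambda$, then $K_H$ is locally asymptotically stable.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:main}. Applied to the AI environment, the proposition gives every conclusion of Sun's Proposition~3 from a subset of its hypotheses. The bound $K_H\le\bar K$ and the geometric rate are additional.

\subsection{What the proof removes}

The main saving comes at large stocks. Sun's proof (Appendix~A.5 there) combines condition \eqref{eq:exit} with a uniform bound on answering surplus and two lemmas. Lemma~1 derives monotonicity of outside options from a time-allocation model. Lemma~2 derives a participation cutoff from Assumptions~1 and~2, using absolute continuity, Fubini's theorem, and single crossing. We replace all of this with the inequality $q_H\sigma\le1$.

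Two further steps become shorter. The original locates roots on two separate intervals, extracts the extreme ones, and then determines the direction of motion outside them. Here the extreme roots and the direction of motion are read from one set. The original also proves collapse by passing to a monotone limit and ruling out a positive one. Here it suffices to iterate one inequality. We retain the other two ingredients of Sun's proof: shutdown near zero and the standard slope test.

Sun's parametric example (Appendix~D there) shows the size of the difference. It has $\Delta=1$, $\pi=0.5$, and $\lambda=0.1$, so $\bar K=5$; the reported upper AI steady state is about $3.11$. The best surplus bound in \eqref{eq:exit} is $1.3$, and the lowest outside option is $0.6\,v(K)$, where $v(K)=0.15+3K/(100+K)$. The exit argument thus certifies decline only for $K>12100/59\approx205$, whereas counting questions certifies it for all $K>5$.

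One can also flatten $v$ smoothly beyond $K=5$, keeping it nondecreasing and below one. Condition \eqref{eq:exit} then fails, but period equilibria on $[0,5]$ are unchanged. Given the continuity and viability that Sun reports for the example, Proposition~\ref{prop:main} still applies to the modified economy.

\subsection{Crowd-out and the viable region}

Taking an endpoint of the set on which creation covers depreciation also gives Sun's other result on long-run stocks, Proposition~2 of that paper. Its original proof is already brief; we include the result to show that one method covers both. It does not require Assumption~\ref{ass:main}.

\begin{proposition}[Dynamic crowd-out]
\label{prop:crowd}
Let $K^{\HO}>0$ be a human-only steady state. Suppose $h^{\AI}$ is continuous on $[0,K^{\HO}]$ and $h^{\AI}(K^{\HO})<h^{\HO}(K^{\HO})$. Then
\[
K^{\AI}=\max\{K\in[0,K^{\HO}]:h^{\AI}(K)\ge\lambda K\}
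\]
exists, is an AI steady state, and lies in $[0,K^{\HO})$.
\end{proposition}

When both economies satisfy Assumption~\ref{ass:main}, comparing creation at two stocks is enough to show that AI moves both extreme steady states inward.

\begin{corollary}[Narrowing from both ends]
\label{cor:narrow}
Suppose Assumption~\ref{ass:main} holds in both environments, and $h^{\AI}(K)<h^{\HO}(K)$ at $K=K_U^{\AI}$ and at $K=K_H^{\AI}$. Then
\[
K_U^{\HO}<K_U^{\AI}<K_H^{\AI}<K_H^{\HO}.
\]
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The model, the multiplicity theorem, and the crowd-out result are due to Sun (2026), whose proof of the multiplicity theorem is the only earlier one we know. That paper records that creation is bounded in the course of its continuity analysis (Appendix~C). It also observes that the bounded inflow from logging private solutions becomes negligible relative to a large stock (Section~5.1). It does not use boundedness of creation to obtain the upper steady state. Our contribution is to show that doing so removes the exit hypothesis and the participation analysis from the proof.

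The mathematical devices are familiar. The ceiling is the counterpart of the maximum maintainable capital stock in growth theory (Stokey, Lucas, and Prescott 1989). Describing extreme fixed points as extrema of sets defined by inequalities is in the spirit of Milgrom and Roberts (1994). Working with a growth factor that is below one at small stocks is standard in population models with an Allee effect, such as those of Schreiber (2003). The slope test is textbook material (Elaydi 2005). We prove it, as Sun does, assuming differentiability only at the steady state.

Other models connect AI to the erosion of shared knowledge through different mechanisms. In Acemoglu, Kong, and Ozdaglar (2026), accurate recommendations displace the learning effort that replenishes general knowledge. In Peyronnet (2026), a web corpus disappears when the rate of generative extraction passes a critical level. The threshold studied here is a level of the initial archive at fixed technology.

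Continuity and viability are hypotheses of Proposition~\ref{prop:main}, as they are of the original theorem. Verifying them from primitives is a separate problem, treated in Sun's Appendix~C, and participation matters there. Outside options can also affect where the steady states lie. Once shutdown, continuity, and viability hold, however, the existence of an upper steady state requires nothing further of contributors. An archive that levels off is therefore not, by itself, evidence that they are leaving.

\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{0.3em}

\noindent\hspace*{-1.5em}Acemoglu, Daron, Dingwen Kong, and Asuman Ozdaglar. 2026. ``AI, Human Cognition and Knowledge Collapse.'' NBER Working Paper 34910.

del Rio-Chanona, R. Maria, Nadzeya Laurentsyeva, and Johannes Wachs. 2024. ``Large Language Models Reduce Public Knowledge Sharing on Online Q\&A Platforms.'' \emph{PNAS Nexus} 3 (9).

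Elaydi, Saber. 2005. \emph{An Introduction to Difference Equations}. 3rd ed. Springer.

Milgrom, Paul, and John Roberts. 1994. ``Comparing Equilibria.'' \emph{American Economic Review} 84 (3): 441--459.

Peyronnet, Sylvain. 2026. ``When Search Eats the Web: A Model of Corpus Erosion under Generative Extraction.'' arXiv:2608.15896.

Schreiber, Sebastian J. 2003. ``Allee Effects, Extinctions, and Chaotic Transients in Simple Population Models.'' \emph{Theoretical Population Biology} 64: 201--209.

Stokey, Nancy L., and Robert E. Lucas Jr., with Edward C. Prescott. 1989. \emph{Recursive Methods in Economic Dynamics}. Harvard University Press.

Sun, Keh-Kuan. 2026. ``When AI Improves Answers but Slows Knowledge Creation: Matching and Dynamic Knowledge Creation in Digital Public Goods.'' arXiv:2604.00468. Numbering refers to the version dated November 8, 2026.

\endgroup

\appendix
\section{Proofs}

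\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\emph{The growth factor.} Put $g(0)=1-\lambda$ and $g(K)=1-\lambda+h(K)/K$ for $K>0$. By Assumption~\ref{ass:main}(i) and continuity of $C$, the cutoff in \eqref{eq:answer} is zero for all sufficiently small $K\ge0$. Since $F(0\mid\alpha)=0$, we have $h=0$ there. With Assumption~\ref{ass:main}(ii), this shows that $g$ is continuous on $[0,\bar K]$. It also shows that
\[
K_{t+1}=g(K_t)K_t
\]
holds at every stock, including zero. Since $0\le q_H\sigma\le1$, equation \eqref{eq:motion} gives $0\le h\le\lambda\bar K$. Hence $g\ge1-\lambda$ everywhere, $g(\bar K)\le1$, and $g<1$ beyond $\bar K$.

\medskip\noindent
\emph{Steady states.} The set
\[
V=\{K\ge0:g(K)\ge1\}
\]
is therefore a closed subset of $[0,\bar K]$ that omits $0$ and contains $K_v$. Let $K_U=\min V$ and $K_H=\max V$. Any point with $g>1$ lies in $(0,\bar K)$, so by continuity it is interior to $V$. Thus $g(K_U)=g(K_H)=1$ and, because $g(K_v)>1$, also $K_U<K_v<K_H$. The positive steady states are exactly the solutions of $g=1$, and all of them lie in $V$. This proves (a).

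\medskip\noindent
\emph{Collapse.} Let $0\le K_0<K_U$. The interval $[0,K_0]$ misses $V$, so $\theta=\max_{[0,K_0]}g<1$. Whenever $K_t\in[0,K_0]$,
\[
(1-\lambda)K_t\le K_{t+1}\le\theta K_t,
\]
and so $K_{t+1}\in[0,K_0]$ as well. Induction proves (b).

\medskip\noindent
\emph{Local stability.} Let $z$ be $K_U$ or $K_H$, assume the corresponding hypothesis in (c), and write $G(K)=(1-\lambda)K+h(K)$. As $K\to z$,
\[
\frac{|G(K)-z|}{|K-z|}\longrightarrow m=|1-\lambda+h'(z)|.
\]
Put $\rho=(1+m)/2$. At $K_H$ we have $m<\rho<1$, so $|G(K)-z|\le\rho|K-z|$ on every sufficiently small interval centered at $z$. Each such interval is invariant, and paths in it converge to $z$. At $K_U$ we have $m>\rho>1$, so $|G(K)-z|\ge\rho|K-z|$ on a small interval centered at $z$. As long as a path stays in this interval, $|K_t-z|\ge\rho^t|K_0-z|$. It must therefore leave unless $K_0=z$. This proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:crowd}}

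The set in the statement is compact by continuity and contains $0$ because $h^{\AI}\ge0$. It omits $K^{\HO}$ because $h^{\AI}(K^{\HO})<h^{\HO}(K^{\HO})=\lambda K^{\HO}$. Its maximum thus exists and is below $K^{\HO}$. If the defining inequality were strict at the maximum, slightly larger stocks would also belong to the set. Hence $h^{\AI}(K^{\AI})=\lambda K^{\AI}$. \qed

\subsection{Proof of Corollary~\ref{cor:narrow}}

For $z\in\{K_U^{\AI},K_H^{\AI}\}$ we have $h^{\HO}(z)>h^{\AI}(z)=\lambda z$. Proposition~\ref{prop:main}(a), applied to the human-only economy with $K_v=z$, gives $K_U^{\HO}<z<K_H^{\HO}$. Applied to the AI economy, it gives $K_U^{\AI}<K_H^{\AI}$. \qed

\end{document}
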